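# Convergence rates of every order for the rounding of interior relaxed controls on arbitrary grids

Claude

*Autonomous unpublished manuscript*

**Abstract** The second step of the combinatorial integral approximation decomposition replaces a relaxed control by a binary control that is constant on the cells of a grid. In dimension $d$, Kirches, Manns and Ulbrich bounded the resulting $H^{-1}$-error by a power of the cell diameter $h$ with exponent at most $2/(d+3)$. We consider relaxed controls whose components are bounded below by a fixed positive number. We show that they can be rounded on any grid so that the error is $O(h^s)$ in $W^{-s,\infty}$ for all $s\in\mathbb N$ at once. We also determine exactly the nondecreasing sequences $(\lambda_s)$ for which a single rounding can satisfy all the bounds $(C\lambda_sh)^s$, uniformly over grids and such controls. The condition is $\sum_{s\le N}1/\lambda_s=O(1)$ for $d=1$ and $\sum_{s\le N}1/\lambda_s=O(\log N)$ for $d\ge2$. In particular, the bounds $(Csh)^s$ are attainable if and only if $d\ge2$.

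**Keywords** Mixed-integer optimal control · Combinatorial integral approximation · Convergence rates · Noise shaping

**Mathematics Subject Classification** 41A25 · 41A46 · 49M25 · 90C11

## 1 Introduction

We study the rounding error that arises in the approximate solution of problems of the form

$$
\inf_u\ j(K(u))\quad\text{s.t.}\quad u\in L^\infty(\Omega),\quad u(x)\in\{\xi_1,\dots,\xi_M\}\ \text{ for a.a. }x\in\Omega. \tag{P}
$$

Here $\Omega\subset\mathbb R^d$ is bounded and $K$ is a smoothing control-to-state operator. The combinatorial integral approximation (CIA) decomposition [17,18] writes $u=\sum_i\omega_i\xi_i$. It first optimizes over convex coefficients $\alpha$ in place of $\omega$, and then rounds $\alpha$ on a grid.

**Definition 1.1** Let $\mathbb S^M$ be the unit simplex in $\mathbb R^M$. A *relaxed control* is a measurable map $\alpha:\Omega\to\mathbb S^M$. It is *binary* if its values are vertices of $\mathbb S^M$. It has *margin* $\varepsilon>0$ if $\alpha_i\ge\varepsilon$ a.e. for all $i$, and it is *interior* if it has some margin.

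Since $K$ smooths, the error $\alpha-\omega$ is measured in negative norms. For $d=1$, sum-up rounding is first-order accurate [17]. Manns and Kirches [16] proved weak* convergence in higher dimensions. Kirches, Manns and Ulbrich [11, Thm 4.5] obtained the rate

$$
\|\alpha-\omega\|_{H^{-1}}\le C\,\overline\Delta^{\,1/(1.5d+0.5d^2+f)} \tag{1.1}
$$

for controls with a small integrality gap on quasi-uniform, order conserving sequences of grids. Here $\overline\Delta$ is the largest cell volume. The number $f$ equals $1/2$ for $d=1$, is arbitrarily small and positive for $d=2$, and vanishes for $d\ge3$. Rates for randomized roundings in the cut norm are given in [12].

Rounding of higher order is known from one-bit $\Sigma\Delta$ quantization. On equidistant one-dimensional grids, Daubechies and DeVore [3] constructed a stable scheme for each order $s$, for inputs that stay away from the extreme values. Güntürk [7] and Deift, Güntürk and Krahmer [4] did so with error constants of size $(Cs)^s$. Counting arguments give corresponding lower bounds; see [14]. Extensions include tensor grids [8], lattices on the torus [13] and random samples on the line [9]. We take the principle of causal error feedback from this literature. An arbitrary grid, however, is not invariant under shifts, so the feedback cannot be a convolution.

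### 1.1 Contributions

Our main result, Theorem 4.1, replaces (1.1) by rates of every order for interior relaxed controls. Let $d\ge2$, let $\alpha$ have margin $\varepsilon$, and let the cells be arbitrary measurable sets of diameter at most $h$. Then one binary control $\omega$ on this grid satisfies

$$
\|\alpha-\omega\|_{W^{-s,\infty}}\le\big(C_d\,s\,h/\varepsilon^2\big)^s\qquad\text{for all }s\in\mathbb N. \tag{1.2}
$$

The theorem characterizes, in every dimension, the nondecreasing sequences that can take the place of the factor $s$. No sequence of size $o(s)$ can, and (1.2) itself fails for $d=1$. If $\omega$ may depend on $s$, the best factor for $d\ge2$ is of order $s/\log s$ (Corollary 4.4). These optimality statements refer to the worst case over all grids. To our knowledge, neither the estimate on arbitrary grids nor the characterization has appeared before.

We also explain the assumptions. The hypothesis of [11] on the integrality gap yields order one for $d\ge2$ and bounded refinement ratios, and it yields no higher order in any negative norm. Without a margin, no rounding method has a worst-case order above $d$.

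### 1.2 Structure of the article

Section 2 fixes the setting and treats the integrality gap. Section 3 constructs linear operators that compensate an error by a piecewise constant function further ahead in the domain. Section 4 states and proves the main theorem. Section 5 applies it to filtered signals, and Sect. 6 concludes. Auxiliary statements are proved in Appendix A.

### 1.3 Notation

We write $|S|$ for the Lebesgue measure of $S$ and $|v|_{s,q}=\max_{|\gamma|=s}\|\partial^\gamma v\|_{L^q(\mathbb R^d)}$. For $p\in\{2,\infty\}$ with conjugate exponent $p'$, let

$$
\|u\|_{-s,p}=\sup\Big\{\Big|\int_\Omega uv\Big| : v\in C_c^\infty(\Omega),\ |v|_{s,p'}\le1\Big\}.
$$

For $p=\infty$ this is the norm meant in (1.2). For $p=2$ it is an equivalent norm on $H^{-s}(\Omega)=(H_0^s(\Omega))^*$. We have $\|u\|_{-s,2}\le|\Omega|^{1/2}\|u\|_{-s,\infty}$.

Operators act on vector-valued functions componentwise, and norms are maximized over the components. Positive constants $c,C$ may change from line to line. In Sect. 3, Sect. 4.1 and the appendix they depend only on $d$.

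## 2 Standing assumptions and the integrality gap

**Assumption 1**

1. The set $\Omega\subset\mathbb R^d$ is nonempty, open and bounded.
2. The number of control values is $M\ge2$.
3. The sequence $(\lambda_s)_{s\in\mathbb N}$ satisfies $1\le\lambda_1\le\lambda_2\le\dots$

**Definition 2.1** A *rounding grid of width $h$* is a finite partition of $\Omega$, up to a null set, into measurable cells of positive measure and diameter at most $h$. A function is *piecewise constant* if it is constant on each cell. A *binary control on the grid* is a piecewise constant binary control.

The setting of [11, Thm 4.5] is a sequence of grids with ordered cells $S_1^{(n)},S_2^{(n)},\dots$ and maximal cell diameters $h_n\to0$. We need two properties that are used there.

- (D1) For $m\le n$, each cell of level $m$ is a union of consecutive cells of level $n$.
- (D2) Each cell of level $n$ has measure at least $ch_n^d$. In particular, $\overline\Delta^{(n)}$ is comparable to $h_n^d$.

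The *integrality gap* of two relaxed controls is

$$
d^{(n)}(\beta,\alpha)=\max_k\Big\|\sum_{l\le k}\int_{S^{(n)}_l}(\alpha-\beta)\Big\|_\infty .
$$

The following estimate uses a multilevel argument that is standard for Wasserstein distances; see [19], and compare [6] for resampling along the Hilbert curve.

**Proposition 2.2** *Let* (D1) *and* (D2) *hold, and let $\alpha,\beta$ be relaxed controls with $d^{(n)}(\beta,\alpha)\le\hat C\,\overline\Delta^{(n)}$. For levels $n_1<\dots<n_J\le n$, put $\eta_j=h_{n_j}$ and $\eta_0=1$. Then*

$$
\|\alpha-\beta\|_{-1,\infty}\le C\Big(\eta_J+h_n^d\sum_{j=1}^J\eta_{j-1}\eta_j^{-d}\Big).
$$

*If $d\ge2$ and the ratios $h_m/h_{m+1}$ are bounded, then $\|\alpha-\beta\|_{-1,\infty}\le Ch_n$. The constants depend only on $\hat C$ and the grid sequence.*

*Proof* Let $e$ be a component of $\alpha-\beta$. Let $\Pi_j$ be the averaging operator on the cells of level $n_j$, and let $\Pi_0=0$. By (D1) and (D2), $\|\Pi_je\|_\infty\le Ch_n^d\eta_j^{-d}$.

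For $v\in C_c^\infty(\Omega)$ we have $\|v-\Pi_jv\|_{L^1}\le C\eta_j|v|_{1,1}$, by Lemma A.1 if $j\ge1$ and by Friedrichs' inequality if $j=0$. The first claim follows from

$$
\int_\Omega ev=\int_\Omega e\,(v-\Pi_Jv)+\sum_{j=1}^J\int_\Omega(\Pi_je)(v-\Pi_{j-1}v).
$$

For the second claim, start at $n_J=n$. As long as possible, let $n_{j-1}$ be the last level of diameter at least $2\eta_j$. Then $\eta_{j-1}\le C\eta_j$ for all $j\ge1$, and the sum is at most $C\sum_j\eta_j^{1-d}\le Ch_n^{1-d}$. □

Taking $J=1$ and the auxiliary level $n_0(n)$ of [11, Thm 4.5] for $n_1$ gives (1.1) again. The next two examples show what is needed for higher orders. In both, $M=2$ and the cells away from $\partial\Omega$ are cubes of a small side length $h$.

**Example 2.3** Let $\alpha_1=1/2$ and fix a ball $B\Subset\Omega$. On each cell contained in $B$, let $\beta_1=0$ on the half with smaller $x_1$ and $\beta_1=1$ on the other half. Elsewhere let $\beta=\alpha$. The integrality gap is zero. A test function equal to $x_1$ on $B$ receives the contribution $h^{d+1}/8$ from each of these cells. Hence $\|\alpha-\beta\|_{-s,2}\ge c_sh$ for every $s$.

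**Example 2.4** Fix balls $B_1\Subset B_2\Subset B_3\Subset\Omega$ and let $\alpha_1=\frac12\mathbf 1_S$ for a cell $S\subset B_1$. Let $\omega$ be a binary control on the grid. If $\omega_1=0$ on $B_2$, test with a cutoff that equals one on $B_1$ and is supported in $B_2$. Otherwise, test with a nonnegative cutoff that equals one on $B_3$. In both cases the error is at least $h^d/2$. Hence $\|\alpha-\omega\|_{-s,2}\ge c_sh^d$ for every $s$.

## 3 Approximation arguments

In this section, the grid is a countable partition of all of $\mathbb R^d$ of width $h\le1$. All constructions are linear and ignore integrality.

### 3.1 Definitions

Let $\mathcal D$ be the space of smooth functions on $\mathbb R^d$ whose derivatives of all orders $s\ge0$ are integrable. For $u\in L^\infty(\mathbb R^d)$ and $s\ge0$, put

$$
[u]_s=\sup_{v\in\mathcal D,\ |v|_{s,1}\le1}\Big|\int uv\Big|,\qquad
\|u\|_*=\sup_{v\in\mathcal D,\ |v|_{0,1}+|v|_{1,1}\le1}\Big|\int uv\Big|.
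$$

Then $\|u\|_*\le[u]_0=\|u\|_\infty$ and $\|u|_\Omega\|_{-s,\infty}\le[u]_s\le\infty$. If $\rho$ is a finite signed measure of total mass one, the fundamental theorem of calculus gives

$$
|v-\rho*v|_{s,1}\le|v|_{s+1,1}\int\|y\|_1\,\mathrm d|\rho|(y). \tag{3.1}
$$

For $t\in\mathbb R$, let $w_t(x)=(1+|x_1-t|)^2$. For a linear operator $T$ on $L^\infty(\mathbb R^d)$, let $\|T\|$ be the least constant such that

$$
\|Tu\|_\infty\le\|T\|\,\|u\|_\infty\quad\text{and}\quad\int|Tu|\,w_t\le\|T\|\int|u|\,w_t\qquad\text{for all }u\text{ and }t.
$$

The operators of finite norm form a Banach algebra. Convolution with $\rho$ has norm at most $\int w_0\,\mathrm d|\rho|$.

**Definition 3.1** The operator $T$ has *delay* $a\in\mathbb R$ if, for every $t$, it maps functions that vanish on $\{x_1<t\}$ to functions that vanish on $\{x_1<t+a\}$.

Delays add under composition and are preserved under limits. We fix a smooth probability density $\phi$ supported in $[3,4]^d$ and put $Zu=\phi*u$. Then $Z^n$ has delay $3n$, and $\|Zu\|_\infty\le C\|u\|_*$.

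For a power series $f=\sum_{n\ge0}c_nz^n$, we use the submultiplicative norms

$$
\|f\|_{\ell^1}=\sum_n|c_n|,\qquad\|f\|_w=\sum_n(1+n)^2|c_n|.
$$

Since $\|Z^n\|\le(1+4n)^2$, we have $\|f(Z)\|\le16\|f\|_w$.

### 3.2 Filters and moment matching

**Lemma 3.2** *Let $m,N\in\mathbb N$ and $1\le\mu_1\le\dots\le\mu_N$ satisfy $\sum_{s=1}^N1/\mu_s\le m$. Then there are real power series $f,g,f_0,\dots,f_N$ such that, for $0\le s\le N$,*

$$
f=1-z^mg=(1-z)^sf_s,\qquad\|g\|_w\le C^m,\qquad\|f_s\|_{\ell^1}\le C^m\mu_1\cdots\mu_s .
$$

*Proof* Put $r_k=1-1/\mu_k$ and $\zeta=z/(1-z)$. Define

$$
E_s(z)=(1-z)^6\prod_{s<k\le N}\frac{1-z}{1-r_kz}=(1-z)^6\,\Phi_s(\zeta),\qquad
\Phi_s(\zeta)=\prod_{s<k\le N}\frac1{1+\zeta/\mu_k}.
$$

The rational function $E_s$ has no pole in the closed unit disc.

On the half-plane $\operatorname{Re}\zeta\ge-3/4$ we have $|\Phi_s|\le\prod_k(1+3/\mu_k)\le e^{3m}$. By Cauchy's estimates, the first three derivatives of $\Phi_s$ are bounded by $Ce^{3m}$ on the line $\operatorname{Re}\zeta=-1/2$.

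For $z=e^{i\vartheta}$ with $0<|\vartheta|\le\pi$, we have $\zeta=-\frac12+\frac i2\cot(\vartheta/2)$. For $n\le3$, the $n$-th derivative of $\Phi_s(\zeta)$ with respect to $\vartheta$ is therefore at most $Ce^{3m}|\vartheta|^{-2n}$ in modulus. The factor $(1-z)^6$ compensates this growth. Thus $E_s$ has $C^3$-norm at most $Ce^{3m}$ on the unit circle. Parseval's identity and the Cauchy–Schwarz inequality give $\|E_s\|_w\le Ce^{3m}$.

On $|z|=1/2$ we have $|\zeta|\le1$, and hence $|1/E_0|\le64e^m$. The $n$-th Taylor coefficient of $1/E_0$ is thus at most $64e^m2^n$ in modulus. Its Taylor polynomial $q$ of degree $m-1$ satisfies $\|q\|_w\le C^m$.

Set $f=qE_0$. Then $f=1-z^mg$ with $\|g\|_w\le\|f\|_w\le C^m$. Finally, set

$$
f_s=qE_s\prod_{k\le s}(1-r_kz)^{-1}
$$

and use $\|(1-r_kz)^{-1}\|_{\ell^1}=\mu_k$. □

The next lemma replaces a function by a piecewise constant one with the same local moments. It is essential that the support grows only linearly in the number $m$.

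**Lemma 3.3** *There is $c>0$ such that the following holds for $h\le c$ and all $m\in\mathbb N$. There is a linear operator $P$ with piecewise constant values and delay $-m$ such that*

$$
\|P\|\le C^m,\qquad\|Z^m(I-P)\|\le(Ch)^m.
$$

*Proof* Tile $\mathbb R^d$ by cubes $\Gamma$ of side length $C_1mh$. We choose $C_1$ such that the ball of Lemma A.3, rescaled to $\Gamma$, has radius $2h$. We require $C_1h\le1$. Let $\Pi_\Gamma$ average over each cell contained in $\Gamma$ and give the value zero elsewhere.

Let $p\ne0$ be a real polynomial of degree at most $m$. By Lemma A.3, there is a ball of radius $2h$ in $\Gamma$ on which $p$ has constant sign and $|p|\ge C^{-m}\|p\|_{L^\infty(\Gamma)}$. The cells that meet the concentric ball of radius $h$ lie in this ball. Their total measure is at least $c|\Gamma|m^{-d}$. Consequently,

$$
\|\Pi_\Gamma p\|_{L^2}^2\ge C^{-m}|\Gamma|\,\|p\|_{L^\infty(\Gamma)}^2. \tag{3.2}
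$$

For each $u$ there is therefore a unique polynomial $p_u$ of degree at most $m$ such that

$$
\int_\Gamma(\Pi_\Gamma p_u)\,q=\int_\Gamma uq\qquad\text{for all polynomials }q\text{ of degree at most }m.
$$

Define $Pu=\Pi_\Gamma p_u$ on $\Gamma$. This function is piecewise constant, and $P$ has delay $-m$. Choosing $q=p_u$ and using (3.2), we find

$$
\|Pu\|_{L^\infty(\Gamma)}\le C^m|\Gamma|^{-1}\|u\|_{L^1(\Gamma)}.
$$

The weight $w_t$ varies by a factor of at most $(1+m)^2$ on $\Gamma$. Hence $\|P\|\le C^m$.

The kernel $\phi^{*m}$ of $Z^m$ is supported in $[3m,4m]^d$. Its derivatives of order $m$ are bounded by $C^m$, because one derivative can be placed on each factor. On each cube, $\phi^{*m}(x-\cdot)$ thus differs from a polynomial of degree less than $m$ by at most $C^m(dC_1mh)^m/m!\le(Ch)^m$. Since $u-Pu$ annihilates such polynomials on each cube,

$$
|Z^m(I-P)u(x)|\le(Ch)^m\int_{\|y-x\|_\infty\le5m}|u(y)|\,\mathrm dy .
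$$

It follows that $\|Z^m(I-P)\|\le(Ch)^m(10m)^d(1+5m)^2$. Enlarging $C$ gives the claim. □

### 3.3 Compensation of errors

**Proposition 3.4** *There is $c>0$ such that the following holds for $h\le c$ and all $m,N,\mu_1,\dots,\mu_N$ as in Lemma 3.2. There is a linear operator $Q$ with piecewise constant values and delay $2$ such that $\|Q\|\le C^m$ and*

$$
\|Qu\|_\infty\le C^m\|u\|_*,\qquad[u-Qu]_s\le C^m(C\mu_s)^s\|u\|_*\quad(1\le s\le N). \tag{3.3}
$$

*Proof* Take $f,g$ from Lemma 3.2 and $P$ from Lemma 3.3. Put $G=I-f(Z)=g(Z)Z^m$. If $h$ is small enough, independently of $m$, then $\|G(I-P)\|\le(Ch)^m\le1/2$. Define

$$
Q=P\sum_{n\ge0}\big(G(I-P)\big)^nG .
$$

Then $\|Q\|\le C^m$. Since $G$ has delay $3m$ and $P$ has delay $-m$, the operator $Q$ has delay $2m\ge2$.

Let $b=\sum_{n\ge0}(G(I-P))^nGu$, so that $Qu=Pb$. We have

$$
\|b\|_\infty\le2\|Gu\|_\infty\le C^m\|Zu\|_\infty\le C^m\|u\|_* .
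$$

This proves the first estimate in (3.3).

The function $y=u+(I-P)b$ satisfies $\|y\|_*\le C^m\|u\|_*$ and $b=Gy$. Therefore

$$
u-Qu=y-b=f(Z)y .
$$

Let $\check Z$ be the convolution with $\phi(-\,\cdot)$, and let $v\in\mathcal D$. We use the factorizations $f=(1-z)^sf_s=(1-z)^{s-1}f_{s-1}$ together with (3.1). This gives

$$
|f(\check Z)v|_{0,1}+|f(\check Z)v|_{1,1}\le C^s\big(\|f_s\|_{\ell^1}+\|f_{s-1}\|_{\ell^1}\big)|v|_{s,1}\le C^m(C\mu_s)^s|v|_{s,1}.
$$

The second estimate follows from $\int(u-Qu)\,v=\int y\,f(\check Z)v$. □

## 4 Convergence rates of every order

**Theorem 4.1** *Let Assumption 1 hold. The following statements are equivalent.*

(i) *There is $\kappa>0$ such that, for all $N\in\mathbb N$,*

$$
\sum_{s=1}^N\frac1{\lambda_s}\le
\begin{cases}\kappa&\text{if }d=1,\\ \kappa\log(N+1)&\text{if }d\ge2.\end{cases}
$$

(ii) *There is $C>0$ with the following property. For all $h,\varepsilon>0$, every rounding grid of width $h$ and every relaxed control $\alpha$ with margin $\varepsilon$, some binary control $\omega$ on the grid satisfies*

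$$
\|\alpha-\omega\|_{-s,\infty}\le\big(C\lambda_sh/\varepsilon^2\big)^s\qquad\text{for all }s\in\mathbb N.
$$

(iii) *There is $C>0$ with the following property. For all $h>0$, every rounding grid of width $h$ and every relaxed control $\alpha$ with margin $1/(3M)$, some binary control $\omega$ on the grid satisfies*

$$
\|\alpha-\omega\|_{-s,2}\le(C\lambda_sh)^s\qquad\text{for all }s\in\mathbb N.
$$

*If* (i) *holds, the constant in* (ii) *can be chosen to depend only on $d$ and $\kappa$.*

Statement (ii) implies (iii) by Sect. 1.3. The other two implications are proved below.

### 4.1 Construction of the binary control

We round the cells layer by layer in the direction of $x_1$ and pass the errors on to later layers. Compensating many orders amplifies an error by the factor $C^m$ in (3.3), which could exceed the margin. For $d\ge2$, however, the high orders matter only for the part of the error that varies slowly along the layers. This part is an average over many cells, and the rounding can make it small enough.

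*Proof of* (i) ⇒ (ii). We treat $d\ge2$ in Steps 1–5 and $d=1$ in Step 6.

**Step 1: Reductions.** A dilation by a factor $\ell$ multiplies the width by $\ell$ and the norm $\|\cdot\|_{-s,\infty}$ by $\ell^s$. Our constants will not depend on $\Omega$. We may therefore assume

$$
h=h_0\varepsilon^2,\qquad\tau:=\sqrt h,
$$

where $h_0\le1$ is a small constant that depends only on $d$. We will prove $\|\alpha-\omega\|_{-s,\infty}\le(C\mu_s)^s$, where $\mu_s/\lambda_s$ is a constant that depends only on $d$ and $\kappa$.

It suffices to do so for $s\le N$, with $N$ arbitrarily large and $C$ independent of $N$. Indeed, the grid carries only finitely many binary controls, so one of them serves infinitely many $N$.

We extend $\alpha$ to $\mathbb R^d$ by the value $(1/M,\dots,1/M)$. We extend the grid by intersecting $\mathbb R^d\setminus\Omega$ with a tiling by cubes of diameter $h$ and discarding null sets.

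**Step 2: A piecewise constant relaxed control.** We use a Neumann series of the kind familiar from irregular sampling [5]. Let $\Pi$ be the averaging operator on the cells, and let $L$ be the low-pass operator of Lemma A.2. Applying Lemma A.1 to the translates of the kernel of $L$ gives

$$
\|L(I-\Pi)u\|_\infty\le Ch\|u\|_\infty .
$$

For small $h_0$ we can thus define

$$
\tilde\alpha=\sum_{n\ge0}\big(L(I-\Pi)\big)^n\alpha,\qquad\bar\alpha=\Pi\tilde\alpha ,
$$

and we have $\|\tilde\alpha-\alpha\|_\infty\le Ch\le\varepsilon/2$. Since $(I-\Pi)1=0$, the components of $\bar\alpha$ sum to one. Hence $\bar\alpha$ is a piecewise constant relaxed control with margin $\varepsilon/2$.

The equation $\tilde\alpha=\alpha+L(I-\Pi)\tilde\alpha$ gives $\alpha-\bar\alpha=(I-L)(I-\Pi)\tilde\alpha$. By Lemma A.2,

$$
[\alpha-\bar\alpha]_s\le C^s\qquad(s\ge1). \tag{4.1}
$$

**Step 3: The feedback operator.** Let $\Psi_\ell$ be the low-pass operator of Lemma A.2 in the variables $x_2,\dots,x_d$. It has delay $0$, and its norm is bounded independently of $\ell$.

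Fix $C_*\ge2$, depending only on $d$, such that (3.3) holds with $C=C_*$ and such that $\|I-Q\Psi_\ell\|\le C_*^m$ for all operators $Q$ from Proposition 3.4. Fix an integer $A\ge2C_*^2$. For $j\ge1$, set

$$
m_j=2^j,\qquad\theta_j=A^{-m_j},\qquad\ell_j=\theta_j^{-4},\qquad N_j=\ell_{j+1}^2=A^{16m_j}.
$$

Then

$$
\theta_jC_*^{2m_j}\le2^{-m_j}. \tag{4.2}
$$

Let $\mu_s=\max\{1,17\kappa\log A\}\,\lambda_s$. By (i) and monotonicity, $s/\lambda_s\le\kappa\log(s+1)\le\kappa\sqrt s$. Moreover, $\log(N_j+1)\le17m_j\log A$. It follows that

$$
\sum_{s\le N_j}\frac1{\mu_s}\le m_j,\qquad\mu_s\ge\sqrt s\ge\ell_{j+1}\quad\text{for }s\ge N_j. \tag{4.3}
$$

Let $Q_j$ be the operator of Proposition 3.4 for $m=m_j$ and $N=N_j$, and write $\Psi^j=\Psi_{\ell_j}$. Fix $J\in\mathbb N$ and define

$$
R_0=I,\qquad R_j=(I-Q_j\Psi^j)R_{j-1},\qquad H=I-R_J=\sum_{j=1}^JQ_j\Psi^jR_{j-1}.
$$

The operator $H$ has piecewise constant values and delay $2$. Since $m_1+\dots+m_{j-1}\le m_j$,

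$$
\|R_{j-1}\|\le C_*^{m_j}. \tag{4.4}
$$

**Step 4: Rounding.** Let $\mathcal T_j$ be a tiling of $\mathbb R^d$ by boxes with side length $\tau\theta_j$ in the direction of $x_1$ and $\tau\theta_j\ell_j$ in the other directions. We denote the center of $B\in\mathcal T_j$ by $x_B$. Because $d\ge2$,

$$
|B|=\tau^d\theta_j^{4-3d}\ge\tau^d\theta_j^{-2}. \tag{4.5}
$$

Let $\Pi^j$ be the averaging operator on these boxes. For $v\in\mathcal D$ we have $\|\partial_1\Psi^jv\|_{L^1}\le C|v|_{1,1}$ and $\|\partial_i\Psi^jv\|_{L^1}\le C\ell_j^{-1}|v|_{0,1}$ for $i\ge2$. The one-dimensional Poincaré inequality, applied in each variable in turn, gives

$$
\|(I-\Pi^j)\Psi^jv\|_{L^1}\le C\tau\theta_j\big(|v|_{0,1}+|v|_{1,1}\big).
$$

Since $\int(\Psi^ju)v=\int(\Pi^ju)\Psi^jv+\int u\,(I-\Pi^j)\Psi^jv$, we obtain

$$
\|\Psi^ju\|_*\le C\|\Pi^ju\|_\infty+C\tau\theta_j\|u\|_\infty. \tag{4.6}
$$

For $k\in\mathbb Z$, *layer $k$* consists of the cells $S\subset\Omega$ with $\inf_{x\in S}x_1\in[k,k+1)$. It is contained in $\{k\le x_1<k+2\}$. We call a function $e_k:\mathbb R^d\to[-1,1]^M$ *balanced* if it vanishes outside layer $k$, its components sum to zero, and

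$$
\Big\|\frac1{|B|}\int_BR_{j-1}e_k\Big\|_\infty\le\frac{72\,\tau\theta_j}{w_k(x_B)}\qquad\text{for all }1\le j\le J,\ B\in\mathcal T_j. \tag{4.7}
$$

Let $e$ be a sum of balanced functions that belong to distinct layers. Since $\sum_k1/w_k(x)\le4$, we have $\|\Pi^jR_{j-1}e\|_\infty\le288\,\tau\theta_j$. By (4.4), we also have $\|R_{j-1}e\|_\infty\le C_*^{m_j}$. Now (4.6) and (4.2) give

$$
C_*^{m_j}\,\|\Psi^jR_{j-1}e\|_*\le C\tau\,2^{-m_j}. \tag{4.8}
$$

Summing over $j$ and using (3.3), we obtain, for $h_0$ small enough,

$$
\|He\|_\infty\le C\tau\le\varepsilon/2. \tag{4.9}
$$

We now process the finitely many nonempty layers in increasing order. Suppose that balanced functions have been chosen for the layers before $k$, and let $e^{<k}$ be their sum. The function

$$
\beta=\bar\alpha+He^{<k}
$$

is piecewise constant. Its components sum to one by linearity, and they are nonnegative by (4.9).

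Consider the matrix whose columns are indexed by the cells $S$ of layer $k$, whose rows are indexed by the pairs $(j,B)$ in (4.7), and whose entries are

$$
a_{(j,B),S}=\frac{w_k(x_B)}{\tau\theta_j|B|}\int_BR_{j-1}\mathbf 1_S .
$$

We have $w_k(x_B)\le4w_k$ on $B$, and $\int_Sw_k\le9h^d=9\tau^{2d}$. By (4.4), (4.5) and (4.2),

$$
\sum_{j,B}|a_{(j,B),S}|\le36\,\tau^{d-1}\sum_j\theta_jC_*^{m_j}\le36. \tag{4.10}
$$

We apply Lemma A.4 to the values of $\beta$ on layer $k$. This defines a binary control $\omega$ on that layer. Put $e_k=\beta-\omega$ on layer $k$ and $e_k=0$ elsewhere. The conclusion of the lemma is exactly (4.7), so $e_k$ is balanced and the induction continues.

At the end, let $e=\sum_ke_k$. Since $H$ has delay $2$, we have $He=He^{<k}$ on layer $k$. Therefore

$$
\bar\alpha-\omega=e-He=R_Je\qquad\text{on }\Omega. \tag{4.11}
$$

**Step 5: The error.** Put $y_j=(I-Q_j)\Psi^jR_{j-1}e$. By (3.3) and (4.8),

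$$
[y_j]_s\le C\,2^{-m_j}(C\mu_s)^s\qquad(1\le s\le N_j). \tag{4.12}
$$

We have $R_je=(I-\Psi^j)R_{j-1}e+y_j$. Since $\ell_{j+1}\ge2\ell_j$, Lemma A.2 gives $(I-\Psi^j)(I-\Psi^i)=I-\Psi^i$ for $i<j$. Induction yields

$$
R_Je=(I-\Psi^1)e+\sum_{j=1}^{J-1}(I-\Psi^{j+1})y_j+y_J. \tag{4.13}
$$

Let $1\le s\le N_J$. The first term satisfies $[(I-\Psi^1)e]_s\le C(C\ell_1)^s$ by Lemma A.2, and $\ell_1$ depends only on $d$. The last term is covered by (4.12). So are the terms in the sum with $s\le N_j$, up to a constant factor. If $s>N_j$, then Lemma A.2, (4.12) and (4.3) give

$$
[(I-\Psi^{j+1})y_j]_s\le C(C\ell_{j+1})^{s-N_j}[y_j]_{N_j}\le C\,2^{-m_j}(C\mu_s)^s .
$$

Summing, we find $[R_Je]_s\le(C\mu_s)^s$ with $C$ independent of $J$. Together with (4.1) and (4.11), this proves the estimate of Step 1 for $s\le N_J$.

**Step 6: The case $d=1$.** Steps 1 and 2 are unchanged. Let $\mu_s=\max\{1,\kappa\}\lambda_s$, so that $\sum_s1/\mu_s\le1$. We take $J=1$ and $\Psi^1=I$. We let $Q_1$ be the operator of Proposition 3.4 for $m=m_1=2$ and an arbitrary $N$.

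The boxes in Step 4 are now intervals of length $\tau\theta_1$. Inequality (4.5) was used only in (4.10). There the bound $36$ becomes the absolute constant $36\theta_1^{-2}$, and we adjust (4.7) accordingly. The rest of Step 4 applies as before. Finally, $R_1e=y_1$, and (4.12) holds for all $s\le N$. □

### 4.2 Necessity of the growth condition

For $d\ge2$, we use a grid that is arranged in spherical shells. A radial test function sees only how many cells of each shell are switched on. Each shell therefore carries only $O(\log(1/h))$ bits.

*Proof of* (iii) ⇒ (i). The constants in this proof may depend on $\Omega$ and on the constant in (iii). Fix $N\in\mathbb N$, and let $n\ge2$ be a power of two.

Let first $d\ge2$. After a translation and a dilation, $\Omega$ contains

$$
U=\{x:0<t(x)<4\},\qquad t(x)=|x|^d-1 .
$$

In the coordinates $(t,x/|x|)$, Lebesgue measure is a constant multiple of the product of $\mathrm dt$ and surface measure.

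For every $l\in\mathbb N$, the unit sphere in $\mathbb R^d$ has a partition into $l$ sets of equal area and diameter at most $C_dl^{-1/(d-1)}$; see [15]. We take $l=n^{d-1}$ and form the product with a partition of $(0,4)$ into $n$ equal intervals. We complete this partition of $U$ to a rounding grid of $\Omega$ of width $C/n$.

For a binary control $\omega$ on this grid, let $w(t)$ be the mean of $\omega_1$ over the sphere with parameter $t$. The function $w$ is constant on each of the $n$ intervals and takes values in $\{0,1/l,\dots,1\}$. The set $\mathcal W$ of all such functions thus satisfies

$$
\log\#\mathcal W\le n\log(n^{d-1}+1). \tag{4.14}
$$

Next we show that

$$
|v\circ t|_{s,2}\le C^s\|v^{(s)}\|_{L^2}\qquad\text{for }v\in C_c^\infty(0,4),\ s\ge1. \tag{4.15}
$$

There is $r_0>0$ such that, for each $x\in U$, the function $t$ extends holomorphically to the polydisc of radius $r_0$ about $x$ and satisfies $|t-t(x)|\le1$ there. To compute a derivative of $v\circ t$ of order $|\gamma|=s$ at $x$, we may replace $v$ by its Taylor polynomial of degree $s$ at $t(x)$. Cauchy's estimates then give

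$$
|\partial^\gamma(v\circ t)(x)|\le s!\,r_0^{-s}\sum_{k=0}^s\frac{|v^{(k)}(t(x))|}{k!}.
$$

Repeated integration and Young's inequality give $\|v^{(k)}\|_{L^2}\le4^{s-k}\|v^{(s)}\|_{L^2}/(s-k)!$. Now (4.15) follows from the binomial theorem.

Let $a:(0,4)\to[1/3,2/3]$ be measurable. Put $\alpha_1=a\circ t$ on $U$, $\alpha_1=1/2$ elsewhere, and $\alpha_i=(1-\alpha_1)/(M-1)$ for $i\ge2$. This control has margin $1/(3M)$. By (iii) and (4.15), some $w\in\mathcal W$ satisfies

$$
\Big|\int_0^4(a-w)v\Big|\le\rho_s^s\,\|v^{(s)}\|_{L^2},\qquad\rho_s=C\lambda_s/n, \tag{4.16}
$$

for all $s$ and all $v\in C_c^\infty(0,4)$.

Choose $n$ as the least power of two, $n\ge2$, for which $\rho_N\le c_0/N$, with $c_0$ from Lemma A.5. Then $n\le CN\lambda_N$. Lemma A.5 and (4.14) give

$$
\sum_{s=1}^N\frac1{\lambda_s}\le C\log(2N\lambda_N). \tag{4.17}
$$

Let $N'$ be the largest $s\le N$ with $\lambda_s\le\lambda_1s^2$. We apply (4.17) with $N'$ in place of $N$ and bound the remaining terms by $\sum_ss^{-2}$. This proves (i).

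If $d=1$, we may assume $(0,4)\subset\Omega$ and divide this interval into $n$ equal cells. Then (4.16) holds for the set $\mathcal W$ of the $2^n$ possible restrictions of $\omega_1$ to $(0,4)$. For large $n$, Lemma A.5 gives

$$
\sum_{s=1}^N\frac1{\lambda_s}\le C. \tag{4.18}
$$

This completes the proof of Theorem 4.1. □

**Remark 4.2** On the grid sequences of [11], Theorem 4.1 gives the rates $O(\overline\Delta^{\,s/d})$ for all $s$ for interior controls. Condition (i) is not an effect of degenerate cells. For $d=2$ and $\Omega=U$, the grids used above can be taken to be dyadically refined polar grids. If the children of each cell are numbered consecutively, in the order of their parents, these grids satisfy (D1) and (D2).

**Remark 4.3** Suppose that $\alpha$ has a margin only on an open subset $\Omega'\subset\Omega$. Since the cells may have any shape, we can apply the theorem to $\Omega'$ and the cells $S\cap\Omega'$. The resulting control extends to a binary control on the original grid. It satisfies the estimates in (ii) for test functions supported in $\Omega'$.

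### 4.3 The best constant for a single order

**Corollary 4.4** *Fix $0<\varepsilon\le1/(3M)$ and $p\in\{2,\infty\}$. Let $K_s$ be the infimum of all $K$ with the following property: on every rounding grid of any width $h$, every relaxed control $\alpha$ with margin $\varepsilon$ admits a binary control $\omega$ with $\|\alpha-\omega\|_{-s,p}\le(Kh)^s$. Then, as $s\to\infty$,*

$$
K_s=\Theta(s)\quad\text{if }d=1,\qquad K_s=\Theta(s/\log s)\quad\text{if }d\ge2.
$$

*Proof* For $d=1$, let $\lambda_k=s$ for $k\le s$ and $\lambda_k=k^2$ for $k>s$. For $d\ge2$, let $\lambda_k=s/\log(s+1)$ for $k\le s$ and $\lambda_k=2k$ for $k>s$. In both cases (i) holds with $\kappa=2$; for $d\ge2$ this uses the concavity of the logarithm. The upper bounds follow from (ii).

For the lower bounds, we repeat Sect. 4.2 with $N=s$ and $\lambda_1=\dots=\lambda_N=K_s+1$. By the last sentence of Lemma A.5, only the estimate of order $s$ is needed. Inequalities (4.18) and (4.17) become $s\le C(K_s+1)$ and $s\le C(K_s+1)\log(2s(K_s+1))$, respectively, with $C$ independent of $s$. These imply the claims. □

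## 5 Application to signal processing

Let $k\in L^1(\mathbb R^d)$ have compact support. Let $D$ be a bounded measurable observation set such that $t-\operatorname{supp}k\subset\Omega$ for all $t\in D$. For a target $y_D\in L^2(D)$, we consider (P) with the objective

$$
\mathcal J(u)=\tfrac12\|k*u-y_D\|^2_{L^2(D)}.
$$

For $d=1$, the state error is of first order by [11, Thm 5.2], which needs neither a margin nor a restriction on $D$. Under our additional assumptions, the order increases with the smoothness of $k$.

**Corollary 5.1** *Let $u$ be measurable with values in a compact subinterval of $(\min_i\xi_i,\max_i\xi_i)$. On every rounding grid of width $h$ there is a piecewise constant $u^h$ with values in $\{\xi_1,\dots,\xi_M\}$, independent of $k$ and $D$, with the following properties.*

1. *If $k\in W^{s,1}(\mathbb R^d)$ for some $s\in\mathbb N$, then $\|k*(u-u^h)\|_{L^\infty(D)}\le Ch^s$.*
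2. *If $d\ge2$ and there are $a>0$ and $\sigma>1$ with $|k|_{s,1}\le(as^\sigma)^s$ for all $s\in\mathbb N$, then*
$$
\|k*(u-u^h)\|_{L^\infty(D)}\le C\exp\big(-ch^{-1/(1+\sigma)}\big).
$$

*The same bounds hold for $|\mathcal J(u)-\mathcal J(u^h)|$. The constants do not depend on the grid.*

*Proof* Let $\bar\xi$ be the mean of the $\xi_i$. For small $\theta>0$, the function $(u-\theta\bar\xi)/(1-\theta)$ takes values in the convex hull of the $\xi_i$. Hence $u=\sum_i\alpha_i\xi_i$ for a relaxed control $\alpha$ with margin $\theta/M$.

Apply Theorem 4.1 with $\lambda_s=s$ if $d\ge2$ and with $\lambda_s=s^2$ if $d=1$. Put $u^h=\sum_i\omega_i\xi_i$. Testing with mollifications of $k(t-\cdot)$ gives

$$
|k*(u-u^h)(t)|\le(C\lambda_sh)^s|k|_{s,1}\qquad(t\in D).
$$

This proves the first claim. In the second case, the right-hand side is at most $(C's^{1+\sigma}h)^s$. We choose $s=\lfloor(eC'h)^{-1/(1+\sigma)}\rfloor$; if this number is zero, the claim is trivial. Finally, the tracking functional is Lipschitz continuous on bounded subsets of $L^2(D)$. □

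## 6 Conclusion

For interior relaxed controls, the second step of the CIA decomposition admits every order of convergence on every grid. Theorem 4.1 determines the admissible growth of the constants in the worst case over all grids, and the answer differs between $d=1$ and $d\ge2$.

These rates belong to the rounding constructed here. By Example 2.3, they do not follow from a small integrality gap. We do not claim that the factor $\varepsilon^{-2}$ is optimal, and particular grids may allow smaller constants. We have neither analyzed the cost of the construction nor tested it numerically.

## A Auxiliary statements for Theorem 4.1

**Lemma A.1** *Consider disjoint measurable sets $S\subset\mathbb R^d$ of positive measure and diameter at most $h$. Let $v\in W^{1,1}(\mathbb R^d)$, and let $v_S$ be its mean over $S$. Then $\sum_S\|v-v_S\|_{L^1(S)}\le Ch|v|_{1,1}$.*

*Proof* Tile $\mathbb R^d$ by cubes $\Gamma$ of side length $h$, and assign each $S$ to one cube that it meets. The sets assigned to $\Gamma$ lie in the concentric cube $3\Gamma$. Together they contribute at most

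$$
2\|v-v_{3\Gamma}\|_{L^1(3\Gamma)}\le Ch\|\nabla v\|_{L^1(3\Gamma)}.
$$

The cubes $3\Gamma$ have bounded overlap. □

For $n\in\{d-1,d\}$ with $n\ge1$, fix a real, even Schwartz function $\psi^{[n]}$ on $\mathbb R^n$ whose Fourier transform equals one on the unit ball and vanishes outside the ball of radius two. Let $L$ be the convolution with $\psi^{[d]}$. For $d\ge2$ and $\ell>0$, let $\Psi_\ell$ be the convolution with $\ell^{1-d}\psi^{[d-1]}(\cdot/\ell)$ in the variables $x_2,\dots,x_d$. The next lemma is a form of Bohr's inequality.

**Lemma A.2** *If $\ell'\ge2\ell$, then $(I-\Psi_{\ell'})(I-\Psi_\ell)=I-\Psi_\ell$. For all integers $s,n\ge0$,*

$$
[(I-\Psi_\ell)u]_{s+n}\le C(C\ell)^n[u]_s,\qquad[(I-L)u]_{s+n}\le C^{n+1}[u]_s .
$$

*Proof* The supports of the Fourier transforms give $\Psi_{\ell'}\Psi_\ell=\Psi_{\ell'}$, which is the first claim. In particular, $I-\Psi_\ell=(I-\Psi_{2\ell})^n(I-\Psi_\ell)$. Applying (3.1) $n$ times gives

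$$
|(I-\Psi_\ell)v|_{s,1}\le C(C\ell)^n|v|_{s+n,1}.
$$

The estimate follows by duality. The proof for $L$ is the same. □

The following lemma is closely related to Yomdin's Remez inequality for discrete sets [20]. We derive it from the classical inequalities of Chebyshev and Bernstein [2].

**Lemma A.3** *Let $m\ge1$, and let $p$ be a real polynomial of degree at most $m$ with $\max_{[-1,1]^d}|p|=1$. Then $|p|\ge C^{-m}$ on a closed ball of radius $c/m$ contained in $[-1,1]^d$.*

*Proof* By Chebyshev's inequality, the maximum modulus of a univariate polynomial of degree at most $m$ on $[-1,1]$ is at most $4^m$ times that on $[-\frac12,\frac12]$. We apply this in each variable. It follows that

$$
q(x)=p(x)\prod_{i=1}^d(1-x_i^2)^m
$$

has maximum modulus $\mu\ge a^m$ on $[-1,1]^d$, where $a=(3/16)^d$.

At a point $x^*$ where this maximum is attained, we must have $1-(x_i^*)^2\ge a$ for all $i$. On the ball of radius $a/4$ about $x^*$ we then have $1-x_i^2\ge a/4$. There, Bernstein's inequality gives

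$$
|\partial_iq(x)|\le\frac{3m\mu}{\sqrt{1-x_i^2}}\le Cm\mu .
$$

Hence $|p|\ge|q|\ge\mu/2$ on a ball of radius $c/m$ about $x^*$. □

Next comes a version of the theorem of Beck and Fiala [1] for simplices; see also [10] for real matrices.

**Lemma A.4** *Let $(a_{\nu S})$ be a real matrix with countably many rows and finitely many columns. Let $b>0$ satisfy $\sum_\nu|a_{\nu S}|\le b$ for each $S$. For any $\beta_S\in\mathbb S^M$ there are vertices $\omega_S$ of $\mathbb S^M$ such that*

$$
\Big|\sum_Sa_{\nu S}(\beta_{S,i}-\omega_{S,i})\Big|\le2b\qquad\text{for all }\nu\text{ and }i.
$$

*Proof* Start from $\omega=\beta$. Call an entry $\omega_{S,i}$ *free* if it lies in $(0,1)$. Call a pair $(\nu,i)$ *active* if the sum of $|a_{\nu S}|$ over all $S$ with free $\omega_{S,i}$ exceeds $2b$.

Suppose that $n>0$ entries are free. Then fewer than $n/2$ pairs are active. At most $n/2$ vectors $\omega_S$ have a free entry, since each of them has at least two. Hence there is a nonzero direction in the free entries that preserves all sums $\sum_i\omega_{S,i}$ and all active sums $\sum_Sa_{\nu S}\omega_{S,i}$.

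We move in this direction until a free entry reaches $0$ or $1$, and repeat. The process ends at vertices. The sum belonging to $(\nu,i)$ does not change while the pair is active, and it changes by at most $2b$ afterwards. □

The last lemma is a volume comparison of the type used for metric entropy. It treats several orders at once.

**Lemma A.5** *There are absolute constants $c_0,C>0$ with the following property. Let $\mathcal W\subset L^\infty(0,4)$ be finite, and let $0<\rho_1\le\dots\le\rho_N\le c_0/N$. Suppose that for every measurable $a:(0,4)\to[1/3,2/3]$ there is $w\in\mathcal W$ with*

$$
\Big|\int_0^4(a-w)v\Big|\le\rho_s^s\|v^{(s)}\|_{L^2}\qquad\text{for all }v\in C_c^\infty(0,4),\ 1\le s\le N.
$$

*Then $\sum_{s\le N}1/\rho_s\le C(\log\#\mathcal W+1/\rho_1)$. If $\rho_1=\dots=\rho_N$, the hypothesis is needed only for $s=N$.*

*Proof* Fix a smooth probability density $\eta$ supported in $[-1,1]$. Let $\chi$ be the convolution of $\mathbf 1_{[3/2,5/2]}$ with $N$ copies of $N\eta(N\,\cdot)$. Then $\chi\in C_c^\infty(0,4)$, its integer translates sum to one, and $\|\chi^{(k)}\|_\infty\le(C_0N)^k$ for $k\le N$. For a $1$-periodic trigonometric polynomial $q$ of degree at most $n$, the Leibniz rule gives

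$$
\|(\chi q)^{(s)}\|_{L^2(0,4)}\le2(C_0N+2\pi n)^s\|q\|_{L^2(0,1)}\qquad(s\le N).
$$

Put $c_0=1/(8C_0)$, $n_s=\lfloor1/(16\pi\rho_s)\rfloor$ and $D_s=2n_s+1$. Then $D_s$ is comparable to $1/\rho_s$. Let $T_s$ be the orthogonal projection of $L^2(0,1)$ onto the real trigonometric polynomials of degree at most $n_s$, and let $T_{N+1}=0$.

Let $a$ be $1$-periodic, take $w$ from the hypothesis, and let $\tilde w$ be the periodization of $\chi w$. Testing with $v=\chi q$ gives

$$
\|T_s(a-\tilde w)\|_{L^2(0,1)}\le2\cdot4^{-s}\qquad(1\le s\le N).
$$

If all $\rho_s$ are equal, the case $s=N$ of this estimate implies the others.

The operator $T=\sum_{s\le N}2^s(T_s-T_{s+1})$ therefore satisfies $\|Ta-T\tilde w\|_{L^2(0,1)}\le2$. On the range of $T_1$, which has dimension $D=D_1$, its determinant is $2^{D_1+\dots+D_N}$.

Now let $a$ be the periodic step function with values $y_1,\dots,y_D$ on $D$ equal subintervals of $(0,1)$. For $|n|\le n_1$, the modulus of its $n$-th Fourier coefficient is that of $D^{-1}\sum_ky_ke^{-2\pi ink/D}$, multiplied by $\sin(\pi n/D)/(\pi n/D)\ge2/\pi$. Hence

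$$
\|T_1a\|_{L^2(0,1)}\ge\frac{2}{\pi\sqrt D}\,\|y\|_2\qquad\text{for all }y\in\mathbb R^D.
$$

As $y$ ranges over $[1/3,2/3]^D$, the points $Ta$ thus fill a set of volume at least $2^{D_1+\dots+D_N}\big(2/(3\pi\sqrt D)\big)^D$. This set is covered by $\#\mathcal W$ balls of radius two, each of volume at most $(C/\sqrt D)^D$. Taking logarithms gives $\sum_sD_s\le C(\log\#\mathcal W+D)$. □

## References

1. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Appl. Math. **3**, 1–8 (1981)
2. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)
3. Daubechies, I., DeVore, R.: Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. Ann. Math. **158**, 679–710 (2003)
4. Deift, P., Güntürk, C.S., Krahmer, F.: An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. Commun. Pure Appl. Math. **64**, 883–919 (2011)
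5. Feichtinger, H.G., Gröchenig, K.: Iterative reconstruction of multivariate band-limited functions from irregular sampling values. SIAM J. Math. Anal. **23**, 244–261 (1992)
6. Gerber, M., Chopin, N., Whiteley, N.: Negative association, ordering and convergence of resampling methods. Ann. Stat. **47**, 2236–2260 (2019)
7. Güntürk, C.S.: One-bit sigma-delta quantization with exponential accuracy. Commun. Pure Appl. Math. **56**, 1608–1630 (2003)
8. Güntürk, C.S., Li, W.: Approximation of functions with one-bit neural networks. arXiv:2112.09181 (2021)
9. Joy, R., Krahmer, F., Lupoli, A., Ramakrishnan, R.: On the reconstruction of bandlimited signals from random samples quantized via noise-shaping. arXiv:2306.15758 (2023)
10. Karp, R.M., Leighton, F.T., Rivest, R.L., Thompson, C.D., Vazirani, U.V., Vazirani, V.V.: Global wire routing in two-dimensional arrays. Algorithmica **2**, 113–129 (1987)
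11. Kirches, C., Manns, P., Ulbrich, S.: Compactness and convergence rates in the combinatorial integral approximation decomposition. Math. Program. **188**, 569–598 (2021)
12. Köhler, M.T., Kröger, L., Kirches, C.: Randomized roundings for a mixed-integer elliptic control system. In: 2025 American Control Conference, pp. 711–716 (2025)
13. Krahmer, F., Lupoli, A.: Towards digital halftoning on closed manifolds: an error diffusion scheme for the 2D torus based on Sigma-Delta quantization along the rank-one lattice. arXiv:2609.17276 (2026)
14. Krahmer, F., Ward, R.: Lower bounds for the error decay incurred by coarse quantization schemes. Appl. Comput. Harmon. Anal. **32**, 131–138 (2012)
15. Leopardi, P.: Diameter bounds for equal area partitions of the unit sphere. Electron. Trans. Numer. Anal. **35**, 1–16 (2009)
16. Manns, P., Kirches, C.: Multidimensional sum-up rounding for elliptic control systems. SIAM J. Numer. Anal. **58**, 3427–3447 (2020)
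17. Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. Math. Program. **133**, 1–23 (2012)
18. Sager, S., Jung, M., Kirches, C.: Combinatorial integral approximation. Math. Methods Oper. Res. **73**, 363–380 (2011)
19. Weed, J., Bach, F.: Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli **25**, 2620–2648 (2019)
20. Yomdin, Y.: Remez-type inequality for discrete sets. Isr. J. Math. **186**, 45–60 (2011)
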